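# How much can NOVELIST gain over the sample and thresholded correlation matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract** The NOVELIST estimator combines the sample correlation matrix and its thresholded version, with weights $1-\delta$ and $\delta$. We ask by what factor it can beat both components in the operator norm. For Gaussian data and correlation matrices with smallest eigenvalue bounded below, the answer changes at $\delta=1$. With soft thresholding and $\delta\le1$, the gain is bounded by a constant, whatever the dimension $p$ and the sample size $n$. With $\delta>1$ and $p=O(n)$, the largest possible gain is of exact order $p^{1/4}$, even against an oracle threshold. In particular, the risk of NOVELIST can tend to zero while the risk of thresholding diverges at every threshold. The proofs use two-sided bounds, free of logarithmic factors, for entrywise functions of a sample correlation matrix with unbounded population spectrum.

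**Keywords** contraction principle · kernel random matrix · shrinkage intensity · thresholding · weak factor

## 1 Introduction

Thresholding is a standard way of regularising a large covariance or correlation matrix. Huang & Fryzlewicz (2019) propose instead to move the sample matrix a fraction $\delta$ of the way towards its thresholded version, and call the result NOVELIST. Their rates come from the triangle inequality, so they never improve on the better component. Their simulations, however, often favour the combination, sometimes with $\delta$ outside $[0,1]$. This raises the question of whether combining can improve the *order* of the risk.

The related theory falls into two groups. The first studies the components separately. Bickel & Levina (2008) and Rothman et al. (2009) give rates for thresholding over sparsity classes, and Cai & Zhou (2012) prove their optimality. Koltchinskii & Lounici (2017) find the order of the error of the sample covariance for every Gaussian population. Levina & Vershynin (2012) and Chen et al. (2012) treat its entrywise product with a fixed mask. These results do not compare nonlinear estimators at a given population matrix.

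The second group treats a thresholded matrix as a random kernel matrix. For independent variables, Cheng & Singer (2013) and Fan & Montanari (2019) find the limiting spectrum and norm. Their results show that the Marchenko–Pastur component disappears when the average slope of the kernel is zero, and our construction uses a version of this idea. Norm bounds of order $\sqrt{p/n}+p/n$ for independent variables are given by Deshpande & Montanari (2016) and Fan & Montanari (2019); see also Amini & Razaee (2021). Kumar et al. (2026) use graph-based covariances to show that thresholding can fail in sparse PCA.

We extend the Lipschitz case of these norm bounds to arbitrary correlations, and prove a matching lower bound for increasing functions. We then show that the triangle inequality is sharp for every convex NOVELIST, and that $\delta>1$ can gain a factor of order $p^{1/4}$ but no more when $p=O(n)$. To our knowledge, neither conclusion was previously available.

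Section 2 treats entrywise rules and the convex case, and Section 3 treats $\delta\notin[0,1]$. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Setting, motivation and properties

### 2.1 Notation and method

We observe $n$ i.i.d. centred Gaussian vectors of dimension $p\ge2$, with correlation matrix $R=\{\rho_{ij}\}$ in
$$\mathcal V(\varepsilon_0)=\{R:\lambda_{\min}(R)\ge\varepsilon_0\},\qquad\varepsilon_0>0 .$$
No sparsity is assumed, and the operator norm $K=\|R\|$ is unrestricted. By scale invariance we take unit variances. Let $x_1,\dots,x_p\in\mathbb R^n$ be the columns of the data matrix $X$, and let $\theta_i=x_i/|x_i|$. The sample correlation matrix $\hat R$ has entries $\hat\rho_{ij}=\langle\theta_i,\theta_j\rangle$. We assume $n\ge n_0(\varepsilon_0)$. Unless stated otherwise, $c,C$ and the constants in $\asymp$ depend only on $\varepsilon_0$.

An *entrywise rule* is a matrix $F$ with $F_{ii}=1$ and $F_{ij}=f_{ij}(\hat\rho_{ij})$, where the $f_{ij}=f_{ji}$ are bounded, measurable and non-random. NOVELIST is the entrywise rule
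$$\hat R^N=(1-\delta)\hat R+\delta\,T(\hat R,\lambda),\qquad \lambda\in[0,1].$$
Here $T$ is a generalised thresholding operator: $|T(z,\lambda)|\le|z|$, $|T(z,\lambda)-z|\le\lambda$, and $T(z,\lambda)=0$ for $|z|\le\lambda$.

We call $T$ *regular* if it is odd and non-decreasing in $z$, and $T(z,\lambda)-z$ is non-decreasing for $z>\lambda$. Soft, hard and SCAD thresholding are regular. With soft thresholding, NOVELIST applies the function
$$f(z)=z-\delta\,\mathrm{clip}_\lambda(z),\qquad \mathrm{clip}_\lambda(z)=\max\{-\lambda,\min(z,\lambda)\}.\tag{1}$$

For a random matrix write $|||Z|||=(E\|Z\|^2)^{1/2}$. We compare the risks
$$r(\lambda,\delta)=|||\hat R^N-R|||,\qquad r_S=r(\lambda,0),\qquad r_T(\lambda)=r(\lambda,1),$$
and we put $\psi=\sqrt{pK/n}+p/n$.

### 2.2 Motivation: link to factor models

The following heuristic explains the results, but is not used in the proofs. Suppose that a factor of strength $K$ loads evenly on all variables. The sampling error in one loading shifts a whole row of $\hat R$, and these shifts produce the term $\sqrt{pK/n}$ in $\psi$. An entrywise rule multiplies each shift by its average slope along the row. The function (1) has slopes $1-\delta$ and $1$, which can cancel only if $\delta>1$.

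After cancellation, noise of order $\sqrt{p/n}$ and bias of order $K/\sqrt n$ remain. The ratio of $\sqrt{pK/n}$ to their sum is largest at $K=\sqrt p$, where it is of order $p^{1/4}$.

### 2.3 Properties of entrywise rules and of the convex NOVELIST

**Proposition 1** *Let $R\in\mathcal V(\varepsilon_0)$ and let $F$ be an entrywise rule.*

*(a) If every $f_{ij}$ is $b$-Lipschitz, then $|||F-EF|||\le Cb\psi$, with $C$ absolute.*

*(b) If every $f_{ij}(z)-az$ is non-decreasing, where $a\ge0$, then $|||F-EF|||\ge ca\psi$.*

*In particular, $r_S\asymp\psi$.*

Part (a) is a contraction principle: up to a constant, contracting the entries of $\hat R$ cannot increase its fluctuations, despite the dependence between them. Part (b) settles the convex case.

**Proposition 2** *Let $R\in\mathcal V(\varepsilon_0)$ and let $T$ be non-decreasing. For all $\lambda$ and all $\delta\in[0,1]$,*
$$r(\lambda,\delta)\asymp(1-\delta)\,r_S+\delta\,r_T(\lambda).$$
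*The same holds if the target is any non-decreasing entrywise rule, such as banding, tapering or the identity matrix.*

## 3 $\delta$ outside $[0,1]$

We first limit the gain.

**Proposition 3** *Let $R\in\mathcal V(\varepsilon_0)$, let $T$ be soft thresholding, and let $\lambda\in[0,1]$. If $\delta<0$, then $r_S\le Cr(\lambda,\delta)$. If $\delta>1$, then*
$$r_T(\lambda)\le C\left\{\min\left(\sqrt K,\sqrt{p/K}\right)+\sqrt{p/n}\right\}r(\lambda,\delta).\tag{2}$$

The minimum in (2) is at most $p^{1/4}$. Every fixed $\delta>1$ attains this order.

**Proposition 4** *Fix $\delta>1$ and $\gamma\ge1$. There are $c,C,p_0>0$, depending only on $\delta$ and $\gamma$, with the following property. Whenever $p_0\le p\le\gamma n$, there are $R\in\mathcal V(1/2)$ and $\lambda$ for which NOVELIST with soft thresholding satisfies*
$$r(\lambda,\delta)\le C\sqrt{p/n},\tag{3}$$
*whereas, for every regular $T$ and every $\lambda'\in[0,1]$,*
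$$|||T(\hat R,\lambda')-R|||\ge c\,p^{3/4}/\sqrt n.\tag{4}$$

For soft thresholding and a set $D$ of intensities, define the oracle gain
$$G_D(R)=\frac{\inf_\lambda r_T(\lambda)}{\inf_{\lambda,\ \delta\in D}r(\lambda,\delta)}.$$
The numerator covers both components, since $r_T(0)=r_S$. Propositions 2–4 give the answer to our question.

**Corollary 1** *For every $p$ and every $R\in\mathcal V(\varepsilon_0)$, we have $1\le G_{(-\infty,1]}(R)\le C$. If $\varepsilon_0\le1/2$ and $p_0(\gamma)\le p\le\gamma n$, then*
$$\sup_{R\in\mathcal V(\varepsilon_0)}G_{\mathbb R}(R)\asymp p^{1/4},$$
*with constants depending only on $\varepsilon_0$ and $\gamma$.*

Three cases illustrate these results.

**Scenario 1** *$p=O(n)$ and $K=O(1)$.* This includes MA(1) and AR(1) structures with spectral density bounded above and below. By Propositions 2 and 3, no real $\delta$ improves the order of the risk.

**Scenario 2** *$p=O(n)$ and $K\asymp p$.* This is the case of pervasive factors, and the gain is again bounded. An unbounded gain with $p=O(n)$ therefore requires $1\ll K\ll p$.

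**Scenario 3** *$p=\lfloor n^{1-\Delta}\rfloor$ with $0<\Delta<1/3$, and $R$ as in Proposition 4 with $\delta=2$.* The estimator $2T(\hat R,\lambda)-\hat R$ has risk $O(n^{-\Delta/2})\to0$. The sample matrix, every regular thresholding estimator, and every convex combination of the two have risk at least $cn^{(1-3\Delta)/4}\to\infty$.

## 4 Discussion

Truncating $\delta$ at zero costs at most a constant factor in oracle risk, while truncating it at one can cost a power of $p$. Constant factors may still matter in practice, so Proposition 2 is compatible with the simulations of Huang & Fryzlewicz (2019).

Our results concern correlation matrices, Gaussian data and non-random parameters. The matrices in Proposition 4 are extremal examples, constructed together with $\lambda$. We do not claim that they are typical, or that cross-validation finds the right parameters. Bound (2) holds for all $p$, but we have shown that it gives the exact largest gain only when $p=O(n)$.

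## 5 Appendix

### 5.1 Additional lemmas

We use three standard facts.

- *Schur's inequality.* If $P$ is positive semidefinite, then $\|P\circ B\|\le\max_iP_{ii}\,\|B\|$, where $\circ$ is the entrywise product.
- *Mehler's formula.* If standard Gaussian vectors $\eta,\eta'$ are jointly Gaussian with cross-covariance $\omega I$, then $EU(\eta)V(\eta')=\sum_k\omega^k\langle U^{(k)},V^{(k)}\rangle_{L^2}$, where $U^{(k)}$ is the Hermite component of degree $k$.
- By Jensen's inequality and the triangle inequality,
$$|||F-R|||\ge\max\{\|EF-R\|,\ \tfrac12|||F-EF|||\}.\tag{5}$$

Let $\tau(z)=z/\sqrt{1-z^2}$. For a pair with correlation $\rho$, write $x_j=\rho x_i+\sqrt{1-\rho^2}\,w$, and put $\xi=\langle w,\theta_i\rangle$, $\chi=|x_i|$ and $\tilde\chi=|w-\xi\theta_i|$. These are independent, with laws $N(0,1)$, $\chi_n$ and $\chi_{n-1}$, and
$$\tau(\hat\rho)=\{\xi+\tau(\rho)\chi\}/\tilde\chi.\tag{6}$$
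For bounded $f$, the function $g(\rho)=E_\rho f(\hat\rho)$ is smooth, by differentiation of the likelihood. By (6), it is non-decreasing if $f$ is, and odd if $f$ is. We write $g_{ij}$ for the function associated with $f_{ij}$.

**Lemma 1** *We have $\frac{d}{d\rho}E_\rho\hat\rho\ge\frac12$, $\|E\hat R\|\le K$, $\|E\hat R-R\|\le K/n$, and $E_\rho(\hat\rho-\rho)^4\le C/n^2$ with $C$ absolute.*

*Proof.* Mehler's formula for the odd map $x\mapsto x/|x|$ gives $E_\rho\hat\rho=\sum_{k\ge0}c_k\rho^{2k+1}$. Here $c_k\ge0$, $\sum c_k=1$ and $c_0=(E\chi)^2/n\ge1-1/n$. Every entrywise power of $R$ is positive semidefinite with norm at most $K$. The first three claims follow.

For the last claim, let $\hat\sigma_{ij}=\langle x_i,x_j\rangle/n$ and use
$$|\hat\rho_{ij}-\rho_{ij}|\le|\hat\sigma_{ij}-\rho_{ij}|+|\hat\sigma_{ii}-1|+|\hat\sigma_{jj}-1|.\qquad\blacksquare$$

**Lemma 2** *For $R\in\mathcal V(\varepsilon_0)$, any entrywise rule $F$, any unit vector $u$ and any $k$,*
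$$\mathrm{Var}\{(Fu)_k\}\ge\frac{\varepsilon_0\{\sum_{i\ne k}u_i^2\,g_{ki}'(\rho_{ki})\}^2}{4n\,(u^TR^{-1}u+u_k^2/\varepsilon_0)}.\tag{7}$$
*Consequently:*

*(i) $\mathrm{Var}(F_{ij})\ge\varepsilon_0^2\,g_{ij}'(\rho_{ij})^2/(4n)$ for $i\ne j$;*

*(ii) if all $g_{ij}'(\rho_{ij})\ge a\ge0$, then $|||F-EF|||\ge ca\sqrt{pK/n}$.*

*Proof.* Put $w=u-u_ke_k$, and consider the correlation matrices $R+s(e_kw^T+we_k^T)$. At $s=0$, the derivative of $E(Fu)_k$ is the sum in braces in (7). The Fisher information is
$$n\{(e_k^TR^{-1}w)^2+(R^{-1})_{kk}\,w^TR^{-1}w\}\le\frac{2n}{\varepsilon_0}w^TR^{-1}w\le\frac{4n}{\varepsilon_0}\Big(u^TR^{-1}u+\frac{u_k^2}{\varepsilon_0}\Big).$$
The Cramér–Rao inequality gives (7). For (i), take $u=e_i$ and $k=j$.

For (ii), take a leading eigenvector $u$, so that $u^TR^{-1}u=1/K$. The $\lfloor p/2\rfloor$ smallest values of $u_k^2$ are at most $\min(1/2,2/p)$, and $K\le p$. For these $k$, the right side of (7) is at least $ca^2K/n$. Summing over $k$ bounds $E|(F-EF)u|^2$ from below. ∎

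The next lemma is a variant of Theorem 1.5 and Proposition 1.3 of Bandeira et al. (2026), with the dimension replaced by an effective dimension. The argument is theirs; we only keep the first factor in the trace separate.

**Lemma 3** *Let $Y$ be a centred Gaussian matrix. Suppose that $\|EYY^T\|,\|EY^TY\|\le\sigma^2$ with $\sigma>0$, and that the covariance matrix of the entries of $Y$ has norm at most $v^2$. Then, with $C$ absolute,*
$$E\|Y\|^2\le C\{\sigma^2+v^2\log(e+E\|Y\|_F^2/\sigma^2)\}.$$

*Proof.* Write the symmetric dilation of $Y$ as $Z=\sum_k\zeta_kB_k$, with independent standard normal $\zeta_k$. Then $\|\sum B_k^2\|\le\sigma^2$ and $\|\sum y_kB_k\|_F^2\le2v^2\sum y_k^2$.

On vector-valued polynomials in $\zeta$, with the $L^2$ norm $\|\cdot\|_2$, multiplication by $Z$ equals $L+L^*$. Here $L=\sum B_k\partial_k$ and $L^*=\sum B_k(\zeta_k-\partial_k)$. Integration by parts gives
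$$\|L^*\phi\|_2^2=\sum_k\|B_k\phi\|_2^2+E\sum_{k,l}\langle B_k\partial_l\phi,B_l\partial_k\phi\rangle.$$
With $w_{abc}=\sum_k(B_k)_{ab}\,\partial_k\phi_c$, the last sum equals
$$\sum_{a,b,c} w_{abc}w_{acb}\le\sum_{a,b,c} w_{abc}^2\le2v^2\sum_k|\partial_k\phi|^2.$$
If $\phi$ has degree at most $q$, then $\sum_k\|\partial_k\phi\|_2^2\le q\|\phi\|_2^2$. On such polynomials $L^*$, and by duality $L$, has norm at most $s=(\sigma^2+2qv^2)^{1/2}$. Hence
$$E\,\mathrm{tr}Z^{2q}=\sum_i\|Z^{q-1}(Ze_i)\|_2^2\le(2s)^{2q-2}E\,\mathrm{tr}Z^2\le(2s)^{2q}E\|Y\|_F^2/\sigma^2.$$
Take $q$th roots, with $q=\lceil\log(e+E\|Y\|_F^2/\sigma^2)\rceil$. ∎

**Lemma 4** *Let every $f_{ij}$ be $b$-Lipschitz. Put $M_{ij}=f_{ij}'(\hat\rho_{ij})$, $M_{ii}=0$ and $Y_{ij}=M_{ij}\langle x_i',\theta_j\rangle$, where $X'$ is an independent copy of $X$. Then, with $C$ absolute,*
$$|||F-EF|||^2\le\frac Cn\left\{E\|Y\|^2+b^2\|R-I\|_F^2+b^2p^2/n\right\}.$$

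*Proof.* As in Fan & Montanari (2019), we use the Maurey–Pisier inequality (Pisier, 1986):
$$|||F-EF|||\le\frac\pi2\,|||\dot F|||,$$
where $\dot F$ is the derivative of $F$ at $X$ in the direction $X'$. This inequality comes from integrating along the arc $X\cos s+X'\sin s$. Almost surely no column vanishes on the arc, so $F$ is Lipschitz along it.

Differentiation gives $\dot F=Z+Z^T$, where
$$Z_{ij}=|x_i|^{-1}Y_{ij}-|x_i|^{-1}M_{ij}\hat\rho_{ij}\langle x_i',\theta_i\rangle.$$
We have $E|x_i|^{-4}\le C/n^2$. By Cauchy–Schwarz and Lemma 1, the second matrix has expected squared Frobenius norm at most $Cb^2n^{-1}\sum_{i\ne j}(\rho_{ij}^2+1/n)$.

In the first matrix, the rows with $|x_i|^2\ge n/2$ have squared operator norm at most $2\|Y\|^2/n$. The remaining rows have expected squared Frobenius norm at most $b^2p^2E[\chi^{-2};\chi^2<n/2]\le Cb^2p^2/n^2$. ∎

Given $X$, the matrix $Y$ is Gaussian with $\mathrm{Cov}(Y_{ij},Y_{kl})=M_{ij}M_{kl}\rho_{ik}\hat\rho_{jl}$. Conditionally on $X$, therefore,
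$$EYY^T=M^2\circ R,\qquad EY^TY=M^2\circ\hat R,\qquad E\|Y\|_F^2\le b^2p^2,\tag{8}$$
and we may take $v^2=b^2\|R\|\|\hat R\|$. The matrix square $M^2$ is positive semidefinite, with diagonal entries at most $b^2p$.

### 5.2 Proofs of Propositions 1–3

**Proof of Proposition 1.** (a) Let $K_*=\max(K,\|\hat R\|)\le p$. By (8) and Schur's inequality, Lemma 3 applies conditionally on $X$ with $\sigma^2=b^2pK_*$ and $v=bK_*$. Since $K_*\log(e+p/K_*)\le Cp$, we get $E\|Y\|^2\le Cb^2p\,EK_*$.

Put $V=|||\hat R-E\hat R|||$. Lemma 1 gives $EK_*\le K+V$, and $\|R-I\|_F^2\le pK$. Lemma 4 now yields
$$|||F-EF|||^2\le Cb^2(\psi^2+\psi V).$$
Taking $F=\hat R$ shows that $V\le C\psi$, and (a) follows.

(b) Lemma 1 and monotonicity give $g_{ij}'\ge a/2$, so Lemma 2(ii) supplies the term $\sqrt{pK/n}$. Two non-decreasing functions of one random variable have non-negative covariance. Hence, by Lemma 2(i),
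$$E\,\mathrm{tr}\{(F-EF)(\hat R-E\hat R)\}\ge a\sum_{i\ne j}\mathrm{Var}(\hat\rho_{ij})\ge cap^2/n.$$
The nuclear norm of $\hat R-E\hat R$ is at most $2p$, so $|||F-EF|||\ge cap/n$.

Finally, $r_S\asymp\psi$ follows from (a), (b), (5) and Lemma 1. ∎

**Proof of Proposition 2.** The upper bound is the triangle inequality. Proposition 1(b) with $a=1-\delta$, together with (5), gives $(1-\delta)r_S\le Cr(\lambda,\delta)$. It follows that
$$\delta r_T(\lambda)\le r(\lambda,\delta)+(1-\delta)r_S\le Cr(\lambda,\delta).\qquad\blacksquare$$

For the remaining proofs, let $h(\rho)=E_\rho\mathrm{clip}_\lambda(\hat\rho)$. Let $H$ have zero diagonal and off-diagonal entries $h(\rho_{ij})$. For soft thresholding, Lemma 1 gives
$$\|E\hat R^N-R+\delta H\|\le K/n.\tag{9}$$

**Proof of Proposition 3.** Write $r=r(\lambda,\delta)$. If $\delta<0$, apply Proposition 1(b) to (1) with $a=1$, and use (5).

Now let $\delta>1$ and $a=1-1/\delta$. Since $T(\hat R,\lambda)=\delta^{-1}\hat R^N+a\hat R$, we have $r_T(\lambda)\le r+Ca\psi$. It is therefore enough to prove that
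$$r\ge ca\max(\sqrt p,K)/\sqrt n.\tag{10}$$

*Step 1: entrywise noise.* We have $|\rho_{ij}|\le1-\varepsilon_0$. By (6), $\tau(\hat\rho_{ij})$ has density at most $\sqrt n$ and second moment at most $C$. So, with probability at least $3/4$, $\hat\rho_{ij}$ lies in a fixed interval on which its density is at most $C\sqrt n$.

The function (1) has at most three linear pieces, with slopes of modulus at least $a$. Thus
$$P(|f(\hat\rho_{ij})-\rho_{ij}|\le s)\le1/4+Cs\sqrt n/a.$$
Every off-diagonal entry therefore has mean squared error at least $ca^2/n$. Since $\|\cdot\|^2\ge\|\cdot\|_F^2/p$, we obtain $r\ge ca\sqrt{p/n}$. This proves (10) if $K\le2$, so assume $K>2$.

*Step 2: the case $\delta\lambda\sqrt n\le\varepsilon_0/8$.* Lemma 2(i), applied to $\mathrm{clip}_\lambda$, gives $|h'(\rho_{ij})|\le2\lambda\sqrt n/\varepsilon_0$. Hence $g'(\rho_{ij})\ge1/2-1/4$. Lemma 2(ii) and (5) give $r\ge c\sqrt{pK/n}\ge cK/\sqrt n$.

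*Step 3: the case $\delta\lambda\sqrt n>\varepsilon_0/8$.* Here the bias is large. By (6), $h(\rho)=EQ(\tau(\rho)\chi)$, where
$$Q(y)=E\varphi(\xi+y),\qquad\varphi(y)=E\,\mathrm{clip}_\lambda\big(y/\sqrt{y^2+\tilde\chi^2}\big).$$
The derivative $\varphi'$ is even, non-negative and non-increasing on $[0,\infty)$. Therefore
$$Q'(0)\ge Q'(y)=e^{-y^2/2}E[\varphi'(\xi)\cosh(y\xi)]\ge(1-y^2/2)\,Q'(0).$$
Put $\kappa=Q'(0)E\chi$. Restricting $Q'(0)=E[\xi\varphi(\xi)]$ to the event $\{|\xi|\ge1,\ \tilde\chi^2\le2(n-1)\}$ gives $\kappa\ge c\min(1,\lambda\sqrt n)$. Hence $\delta\kappa\ge c$.

Since $E\chi^3=(n+1)E\chi$, for $0\le\rho\le\rho_*=1/(2\sqrt n)$ we have
$$|h(\rho)-\kappa\rho|\le\kappa\{\tau(\rho)-\rho+(n+1)\tau(\rho)^3/6\}\le\kappa n\rho^3.$$
As $h$ is non-decreasing, $h(\rho)\ge\frac34\kappa\min(\rho,\rho_*)$ for all $\rho\ge0$. These two bounds and the oddness of $h$ imply
$$|h(\rho)-\kappa\rho|\le3\sqrt n\,\rho\,h(\rho),\qquad|\rho|<1.$$
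For $\rho>\rho_*$, this holds because the right side exceeds both $h(\rho)$ and $\kappa\rho$.

The matrix $H\circ R$ has non-negative entries. Entrywise domination and Schur's inequality give
$$\|H-\kappa(R-I)\|\le3\sqrt n\,\|H\circ R\|\le3\sqrt n\,\|H\|.$$
Thus $\|H\|\ge\kappa(K-1)/(4\sqrt n)$. By (5) and (9), $r\ge cK/\sqrt n-K/n$, which proves (10) for $n\ge n_0$. ∎

### 5.3 Proof of Proposition 4

Constants may now depend on $\delta$ and $\gamma$, and $p$ is large. The letter $\zeta$ denotes a standard normal variable, and $J$ is the all-ones matrix.

*Step 1: a law for the entries.* We construct a law under which the slope of (1), in its Gaussian approximation, and the function $h$ both average to zero, while the correlations have positive mean.

We use the following bound (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). Consider a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centred, bounded by one and of variance at most $\alpha$. Its norm is at most $C_0\sqrt{\alpha p}$, except with probability $pe^{-c_0\alpha p}$. The constants $C_0,c_0$ are absolute.

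Fix $t$ with $P(|\zeta|<t)>1/\delta$. For a small constant $\alpha$, put $\mu=(12C_0\sqrt{\alpha p})^{-1}$. Then $n\mu^2\ge(144C_0^2\alpha\gamma)^{-1}$. By Lemma 1, we can fix $\alpha$ so that
$$(1-2\alpha)P(|\zeta|<t)>\frac1\delta,\qquad \frac t{\sqrt n}\le\frac\mu2,\qquad P_\mu\Big(\hat\rho<\frac\mu2\Big)\le\frac18,\qquad E_{2\mu}\hat\rho^2\le9\mu^2.\tag{11}$$
For $0<\lambda\le t/\sqrt n$, this gives $3\lambda/4\le h(\mu)\le h(2\mu)\le\lambda$. Hence $\beta=h(\mu)/h(2\mu)\in[3/4,1]$.

Let $\nu_\lambda$ put mass $\alpha$ at $-\mu$, mass $\alpha\beta$ at $2\mu$, and the remaining mass at $0$. Then
$$\int h\,d\nu_\lambda=0,\qquad\bar\rho:=\int\rho\,d\nu_\lambda=\alpha\mu(2\beta-1)\asymp p^{-1/2}.$$
Define
$$m(z,\rho)=1-\delta\,\mathbb 1\{|z+\tau(\rho)\sqrt n|<\tau(\lambda)\sqrt n\}.$$
The integral $\int Em(\zeta,\rho)\,d\nu_\lambda(\rho)$ is continuous in $\lambda$ and tends to $1$ as $\lambda\to0$. By (11), it is negative at $\lambda=t/\sqrt n$. We fix $\lambda\in(0,t/\sqrt n)$ such that
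$$\int Em(\zeta,\rho)\,d\nu_\lambda(\rho)=0.\tag{12}$$

*Step 2: a random matrix.* Draw the $\rho_{ij}$, $i<j$, independently from $\nu_\lambda$. Write $R=I+2\mu A_+-\mu A_-$, with adjacency matrices $A_\pm$. The event $\mathcal E$ on which both $\|A_\pm-EA_\pm\|\le C_0\sqrt{\alpha p}$ has probability at least $1-e^{-cp}$. On $\mathcal E$ we have $\|R-ER\|\le1/4$, so
$$R=\bar\rho J+R_0,\qquad\tfrac12I\preceq R_0\preceq\tfrac32I,\qquad\|H\|\le C\lambda\sqrt p.\tag{13}$$
The last bound uses $\int h\,d\nu_\lambda=0$. In particular, $R\in\mathcal V(1/2)$ and $K\asymp\sqrt p$.

*Step 3: cancellation along four-cycles.* For the function (1), $M_{ij}=1-\delta\mathbb 1\{|\hat\rho_{ij}|<\lambda\}$ when $i\ne j$. Put $W_{ij}=1+p\hat\rho_{ij}^2$. By Lemma 1, $E(W_{ij}^2\mid\rho_{ij})\le C$.

Every $4\times4$ principal submatrix of $R$ is positive definite, even outside $\mathcal E$. We may therefore average over both this submatrix and the corresponding data. We claim that
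$$E[W_{12}M_{13}M_{23}M_{14}M_{24}]\le C/p.\tag{14}$$

Let $\mathcal F=\sigma(x_1,x_2,\rho_{12})$. Let $E'$ denote expectation given $x_1,x_2$ and all six correlations. For $k=3,4$, let $\eta_k$ be the standardised residual of the population regression of $x_k$ on $x_1,x_2$. Under $E'$, the vectors $\eta_3,\eta_4$ are standard Gaussian with cross-covariance $\{\rho_{34}+O(\mu^2)\}I$, and $U_k=M_{1k}M_{2k}$ is a bounded function of $\eta_k$. Mehler's formula gives
$$E'U_3U_4=E'U_3\,E'U_4+\rho_{34}\langle E'[U_3\eta_3],E'[U_4\eta_4]\rangle+O(\mu^2).$$
Given $\mathcal F$, the pairs $(\rho_{13},\rho_{23})$ and $(\rho_{14},\rho_{24})$ are i.i.d. and independent of $\rho_{34}$. Hence
$$E[U_3U_4\mid\mathcal F]=E[U_3\mid\mathcal F]^2+\bar\rho\,\big|E[U_3\eta_3\mid\mathcal F]\big|^2+O(1/p).\tag{15}$$

Write $\theta_2=\hat\rho_{12}\theta_1+(1-\hat\rho_{12}^2)^{1/2}\theta_\perp$, with $\theta_\perp$ a unit vector orthogonal to $\theta_1$. Put
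$$U^0=m(\langle\eta_3,\theta_1\rangle,\rho_{13})\;m(\langle\eta_3,\theta_\perp\rangle,\rho_{23}).$$
Given $\mathcal F$, the two factors are independent, and they are centred by (12). So $E[U^0\mid\mathcal F]=0$. Resolving $\eta_3$ along $\theta_1$, $\theta_\perp$ and their orthogonal complement also gives $E[U^0\eta_3\mid\mathcal F]=0$.

Let $\epsilon=P(U_3\ne U^0\mid\mathcal F)$. Then $|E[U_3\mid\mathcal F]|\le C\epsilon$. By Bessel's inequality applied to $U_3-U^0$, we have $|E[U_3\eta_3\mid\mathcal F]|^2\le C\epsilon$. Thus (15) is at most $C(\epsilon^2+\mu\epsilon+1/p)$. Since $W_{12}$ is $\mathcal F$-measurable, Cauchy–Schwarz reduces (14) to
$$E\epsilon^4\le C\mu^4.\tag{16}$$

To prove (16), note that for real $s,y$ and $|\omega|<1$,
$$P\big(\{\zeta<s\}\,\triangle\,\{\sqrt{1-\omega^2}\,\zeta+y<s\}\big)=\Big|\Phi(s)-\Phi\Big(\frac{s-y}{\sqrt{1-\omega^2}}\Big)\Big|\le C(|y|+\omega^2),\tag{17}$$
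where $\Phi$ is the standard normal distribution function.

Fix $i\in\{1,2\}$ and apply (6) to the pair $(i,3)$. Its residual is $w=\omega w'+\sqrt{1-\omega^2}\,\eta_3$. Here $w'$ is the standardised residual of $x_{3-i}$ on $x_i$, and $|\omega|\le C\mu$. With $\zeta=\langle\eta_3,\theta_i\rangle$, we obtain
$$M_{i3}=1-\delta\,\mathbb 1\big\{|\sqrt{1-\omega^2}\,\zeta+\omega\langle w',\theta_i\rangle+\tau(\rho_{i3})\chi|<\tau(\lambda)\tilde\chi\big\}.$$
Condition on $x_1,x_2$, the correlations, and the component of $\eta_3$ orthogonal to $\theta_i$. This fixes $\chi$ and $\tilde\chi$, and leaves $\zeta$ standard normal. Apply (17) at both endpoints, recalling that $\lambda\le\mu/2$. The conditional probability that $M_{i3}\ne m(\zeta,\rho_{i3})$ is at most
$$C\mu\,\big(1+|\langle w',\theta_i\rangle|+|\chi-\sqrt n|+|\tilde\chi-\sqrt n|\big).$$
By (17) again, replacing $\theta_2$ by $\theta_\perp$ changes $m(\langle\eta_3,\theta_2\rangle,\rho_{23})$ with probability at most $C|\hat\rho_{12}|$, given $\mathcal F$. Both bounds have $L^4$ norm $O(\mu)$. Conditional Jensen's inequality gives (16), and hence (14).

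*Step 4: choice of $R$.* For $R\in\mathcal E$, let
$$S(R)=E\Big[\sum_{i\ne j}W_{ij}\,(M^2)_{ij}^2\ \Big|\ R\Big]=\sum_{i\ne j}\ \sum_{k,l\notin\{i,j\}}E[W_{ij}M_{ik}M_{jk}M_{il}M_{jl}\mid R].$$
Each summand is bounded, and it remains defined outside $\mathcal E$ through a principal submatrix of order at most four. There are at most $p^3$ summands with $k=l$. By (14), each of the others has mean at most $C/p$. Thus
$$E[S(R)\mathbb 1_{\mathcal E}]\le Cp^3+Cp^4e^{-cp}.$$
We fix $R\in\mathcal E$ with $S(R)\le Cp^3$. From now on, only the data are random. Treating the diagonal of $M^2$ separately, we obtain
$$E\|M^2\|_F\le Cp^{3/2},\qquad E\|M^2\circ\hat R\|\le\delta^2p+\{S(R)/p\}^{1/2}\le Cp.\tag{18}$$

*Step 5: proof of (3).* By (9) and (13), the bias has norm at most $C\sqrt{p/n}$. Also $\|R-I\|_F^2+p^2/n\le Cp$. By Lemma 4, it remains to show that $E\|Y\|^2\le Cp$.

Following (13), write $x_i'=\sqrt{\bar\rho}\,z+x_i^0$, where $z\sim N(0,I_n)$ and the rows of $X^0$ are independent $N(0,R_0)$ vectors. Then
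$$Y=\sqrt{\bar\rho}\,MD+Y^0,\qquad D=\mathrm{diag}(\langle z,\theta_j\rangle),\qquad Y^0_{ij}=M_{ij}\langle x_i^0,\theta_j\rangle.$$
Given $X$, the diagonal entries of $D$ are standard normal. Hence, by (18),
$$\bar\rho\,E\|MD\|^2\le\bar\rho\,E\|DM^2D\|_F\le\sqrt3\,\bar\rho\,E\|M^2\|_F\le Cp.$$

For $Y^0$, the two matrices in (8) become $M^2\circ R_0$ and $(1-\bar\rho)M^2\circ\hat R$. Lemma 3 applies conditionally on $X$, with
$$\sigma^2=2\delta^2p+\|M^2\circ\hat R\|,\qquad v^2=2\delta^2\|\hat R\|.$$
Proposition 1 gives $E\|\hat R\|\le K+C\psi\le C\sqrt p$. Together with (18), this yields $E\|Y^0\|^2\le C(p+\sqrt p\log p)\le Cp$, which proves (3).

*Step 6: proof of (4).* Let $F=T(\hat R,\lambda')$, $g(\rho)=E_\rho T(\hat\rho,\lambda')$ and $u=p^{-1/2}(1,\dots,1)^T$. The function $g$ is odd and non-decreasing. Since $R\in\mathcal E$,
$$u^TA_+u=\alpha\beta p+O(\sqrt p),\qquad u^TA_-u=\alpha p+O(\sqrt p).$$

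Suppose first that $P_{2\mu}(\hat\rho>\lambda')\ge1/100$. Under the coupling (6),
$$\partial_\rho\hat\rho=(1-\hat\rho^2)^{3/2}(1-\rho^2)^{-3/2}\chi/\tilde\chi.$$
At $\rho=2\mu$ and for large $p$, this exceeds $1/2$ with probability at least $199/200$. Regularity of $T$ and Fatou's lemma give
$$g'(2\mu)\ge E[\partial_\rho\hat\rho\,;\ \hat\rho>\lambda']\ge1/400.$$
By (13), $u^TR^{-1}u\le1/(\bar\rho p)\le Cp^{-1/2}$. Let $d_k$ be the $k$th row sum of $A_+$, so that $\sum_kd_k\ge cp^2$. Summing (7) over $k$ yields
$$|||F-EF|||^2\ge\frac{c\sqrt p}{n}\sum_k(d_k/p)^2\ge c\,p^{3/2}/n.$$

Suppose instead that $P_{2\mu}(\hat\rho>\lambda')<1/100$. By Cauchy–Schwarz and (11), $g(2\mu)\le E_{2\mu}[\hat\rho\,;\hat\rho>\lambda']\le0.3\mu$. Since $g(0)=0$, $g(-\mu)\le0$ and $\beta\ge3/4$,
$$u^T(R-EF)u\ge1.7\mu\,u^TA_+u-\mu\,u^TA_-u\ge\alpha\mu p/4\ge c\sqrt p\ge c\,p^{3/4}/\sqrt n.$$
In both cases, (5) gives (4). ∎
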